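\documentclass[a4paper,11pt]{article}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\HT}{{\mathcal{H}_T}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Prox}{Prox}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\title{Frame Shrinkage as Proximity Operator: A Proof by Affine Minorants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a bounded, injective linear operator $T\colon \HH \to \KK$ with closed range between real Hilbert spaces,
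and a proximity operator $\Prox$ on $\KK$.
Hasannasab, Neumayer, Plonka, Setzer, Steidl and Geppert showed that $T^\dagger \Prox T$
is a proximity operator for the norm $\|T\cdot\|_\KK$.
We prove this in a few lines from the variational inequality for proximal points,
by writing down the required convex function as a supremum of affine functions.
The proof uses no differentiability, duality or compactness,
and it needs neither Moreau's characterization of proximity operators nor Rockafellar's characterization of subdifferentials.
We also recover the explicit formula for the function and specialize to frame soft shrinkage.
\end{abstract}

\section{Introduction}

A common way to denoise a signal is to compute its frame coefficients with an analysis operator $T$,
apply the soft shrinkage $S_\lambda$, and return with the Moore--Penrose inverse $T^\dagger$.
For an orthonormal basis, the result $T^\dagger S_\lambda Tx$ solves
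\[
\argmin_{y} \Bigl\{ \tfrac12 \|x-y\|^2 + \lambda \|Ty\|_1 \Bigr\}.
\]
For redundant frames this fails in general.
Nevertheless, by the main result of \cite{HNPSSG}, the operator $T^\dagger \Prox T$ is a proximity operator
for the norm $\|T\cdot\|$ whenever $\Prox$ is a proximity operator and $T$ is injective with closed range.

The task in proving this is to find a function that is both convex and lower semi-continuous and has the prescribed proximal points.
We know of three approaches.
The first one, \cite[Thm.~3.1]{HNPSSG} and \cite[Thm.~3.3]{PPNN},
uses the differentiability of the Moreau envelope to show that the operator is the nonexpansive gradient of a convex function.
It then invokes Moreau's characterization \cite[Cor.~10.c]{Moreau}.
Combettes had earlier treated $L^* \Prox L$ with $\|L\| \le 1$ in this way \cite[Prop.~3.9, Rem.~3.10(iv)]{C18}.
The argument is short because the construction of the function is left to Moreau's theorem, which rests on Fenchel conjugation.
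Proofs that carry out the conjugate calculus are given in \cite[Ex.~3.6]{C23} and \cite[Props.~3.7, 3.10]{CC}.
The second approach, taken in finite dimensions by Geppert and Plonka \cite{GP},
establishes maximal cyclic monotonicity, so that Rockafellar's theorem \cite{Rock} supplies the function.
The third one, \cite[Thm.~3.2]{HNPSSG}, finds the function as an infimal convolution by partial minimization.
That computation is elementary, but it leaves lower semi-continuity unverified,
and infimal convolutions do not have this property in general.

In this note, we prescribe an affine function for each value of $T^\dagger \Prox T$ and take the supremum.
Convexity and lower semi-continuity are then automatic.
One inequality remains to be checked, and it comes down to $2\langle u,v\rangle \le \|u\|^2 + \|v\|^2$.
The only fact about proximity operators that enters is their variational inequality, whose proof we include.

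Our contribution is this proof; the theorems and the two ingredients are known.
Building a convex function as a supremum of prescribed tangents is the device behind Rockafellar's theorem \cite{Rock}
and behind convex interpolation, see \cite[Thm.~1]{THG}.
Unlike in \cite{Rock}, no chains of points are needed here, since the heights of the tangents can be written down.
They come from the original penalty plus half the squared distance to the range of $T$.
This sum is familiar from tight frame algorithms \cite{CCS,Liu},
and it underlies the formulas in \cite[Thm.~3.2]{HNPSSG} and \cite[Props.~3.2, 3.11]{CC}, which are the closest earlier results.

Section~\ref{sec:prelim} fixes the notation and recalls the variational inequality.
Section~\ref{sec:main} contains the proof of the theorem, followed by the explicit formula and the case of frame soft shrinkage.

\section{Preliminaries} \label{sec:prelim}

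For a real Hilbert space $\HH$, we write $\Gamma_0(\HH)$ for the convex, lower semi-continuous functions
$\HH \to (-\infty,\infty]$ that are finite somewhere.
A proximity operator on $\HH$ is a map of the form
\[
\prox_f(x) \coloneqq \argmin_{y \in \HH} \Bigl\{ \tfrac12 \|x-y\|^2 + f(y) \Bigr\}, \qquad f \in \Gamma_0(\HH).
\]
The first-order optimality condition for this problem is classical, see \cite[Prop.~12.26]{BC}.

\begin{lemma} \label{lem:vi}
Let $f \in \Gamma_0(\HH)$ and $x,p \in \HH$. Then $p = \prox_f(x)$ if and only if
\begin{equation} \label{eq:vi}
f(y) \ge f(p) + \langle x-p, y-p \rangle \qquad \text{for all } y \in \HH.
\end{equation}
\end{lemma}

\begin{proof}
Either condition forces $f(p) < \infty$.
If $p = \prox_f(x)$, we compare $p$ with $p + t(y-p)$ for $t \in (0,1)$ and use the convexity of $f$ to get
\[
0 \le t \bigl( f(y) - f(p) - \langle x-p,y-p\rangle \bigr) + \tfrac{t^2}{2} \|y-p\|^2 .
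\]
Dividing by $t$ and letting $t \to 0$ gives \eqref{eq:vi}.
Conversely, \eqref{eq:vi} can be rewritten as
$f(y) + \frac12\|x-y\|^2 \ge f(p) + \frac12\|x-p\|^2 + \frac12\|y-p\|^2$,
so $p$ is the unique minimizer.
\end{proof}

\begin{example} \label{ex:soft}
Let $\lambda > 0$, and let $C_\lambda\colon \ell_2 \to \ell_2$ clip each entry of a sequence to $[-\lambda,\lambda]$.
The soft shrinkage $S_\lambda \coloneqq \Id - C_\lambda$ is the proximity operator of $\lambda\|\cdot\|_1 \in \Gamma_0(\ell_2)$.
Indeed, an entrywise comparison shows for $c,d \in \ell_2$ that
\begin{equation} \label{eq:soft}
\lambda \|d\|_1 \ge \langle C_\lambda c, d\rangle_{\ell_2}, \qquad
\lambda \|S_\lambda c\|_1 = \langle C_\lambda c, S_\lambda c \rangle_{\ell_2},
\end{equation}
and subtraction yields \eqref{eq:vi}.
\end{example}

\section{On proximity operators composed with linear operators} \label{sec:main}

From now on, $\HH$ and $\KK$ are real Hilbert spaces, and $\mathcal{B}(\HH,\KK)$ is the space of bounded linear operators between them.
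The symbols $\mathcal{R}$ and $\mathcal{N}$ stand for range and kernel.

\subsection{Main Result}

Let $T \in \mathcal{B}(\HH,\KK)$ be injective with closed range.
Then $T^\dagger = (T^*T)^{-1}T^*$ is a bounded left inverse of $T$, and
\[
Q \coloneqq \Id - TT^\dagger
\]
is the orthogonal projection onto $\mathcal{R}(T)^\perp = \mathcal{N}(T^*)$.
Let $\HT$ be the space $\HH$ with the inner product $\langle x,y\rangle_\HT \coloneqq \langle Tx,Ty\rangle_\KK$.
As $T$ and $T^\dagger$ are bounded, the two norms on $\HH$ are equivalent.
Thus $\HT$ is a Hilbert space and $\Gamma_0(\HT) = \Gamma_0(\HH)$.
The orthogonal splitting $u = TT^\dagger u + Qu$ gives
\begin{equation} \label{eq:split}
\langle u,v\rangle_\KK = \langle T^\dagger u, T^\dagger v\rangle_\HT + \langle Qu,Qv\rangle_\KK, \qquad u,v \in \KK.
\end{equation}

\begin{thm}[{\cite[Thm.~3.1]{HNPSSG}}] \label{thm:main}
If $T \in \mathcal{B}(\HH,\KK)$ is injective with closed range and $g \in \Gamma_0(\KK)$,
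then $A \coloneqq T^\dagger \prox_g T$ is a proximity operator on $\HT$.
\end{thm}

\begin{proof}
1.~For $x \in \HH$, put $p_x \coloneqq \prox_g(Tx)$.
Then $g(p_x)$ is finite, $T^\dagger(Tx - p_x) = x - Ax$ and $Q(Tx-p_x) = -Qp_x$.
By Lemma~\ref{lem:vi} and \eqref{eq:split}, every $z \in \KK$ satisfies
\begin{align*}
g(z) - g(p_x)
&\ge \langle Tx - p_x, z - p_x\rangle_\KK \\
&= \langle x - Ax, T^\dagger z - Ax\rangle_\HT + \|Qp_x\|_\KK^2 - \langle Qp_x, Qz\rangle_\KK \\
&\ge \langle x - Ax, T^\dagger z - Ax\rangle_\HT + \tfrac12\|Qp_x\|_\KK^2 - \tfrac12\|Qz\|_\KK^2 .
\end{align*}
With $h \coloneqq g + \frac12\|Q\cdot\|_\KK^2$, this reads
\begin{equation} \label{eq:key}
h(z) \ge a_x(T^\dagger z), \qquad \text{where} \quad
a_x(y) \coloneqq h(p_x) + \langle x - Ax, y - Ax\rangle_\HT .
\end{equation}

2.~The function $f \coloneqq \sup_{x \in \HH} a_x$ is a supremum of continuous affine functions,
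so it is convex, lower semi-continuous and nowhere $-\infty$.
By \eqref{eq:key}, we have $f(T^\dagger z) \le h(z)$ for all $z \in \KK$,
and $z = p_x$ gives $f(Ax) \le h(p_x) < \infty$. Hence $f \in \Gamma_0(\HT)$ and
\begin{equation} \label{eq:final}
f(y) \ge a_x(y) \ge f(Ax) + \langle x - Ax, y - Ax\rangle_\HT \qquad \text{for all } x,y \in \HH.
\end{equation}
By Lemma~\ref{lem:vi}, $A = \prox_f$ on $\HT$.
\end{proof}

The proof of the main theorem is now complete.
Inequality \eqref{eq:key} also yields the infimal convolution formula of \cite{HNPSSG}.
Since that function is an infimum, its lower semi-continuity has to be checked,
which we do by the usual weak compactness argument.
Below, $\square$ denotes infimal convolution, and $\iota_S$ equals $0$ on $S$ and $\infty$ elsewhere.

\begin{thm}[{\cite[Thm.~3.2]{HNPSSG}}] \label{thm:explicit}
Under the assumptions of Theorem~\ref{thm:main}, the function
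\[
F(y) \coloneqq \Bigl( g \,\square\, \bigl( \tfrac12\|\cdot\|_\KK^2 + \iota_{\mathcal{N}(T^*)} \bigr)\Bigr)(Ty)
= \inf_{w \in \mathcal{N}(T^*)} \Bigl\{ g(Ty+w) + \tfrac12\|w\|_\KK^2 \Bigr\}
\]
belongs to $\Gamma_0(\HH)$, and $A = \prox_F$ on $\HT$. If $T$ is bijective, then $F = g \circ T$.
\end{thm}

\begin{proof}
The solutions of $T^\dagger z = y$ are the vectors $z = Ty + w$ with $w \in \mathcal{N}(T^*)$, and for them $Qz = w$.
Thus $F(y) = \inf\{ h(z) : T^\dagger z = y\}$.
It follows that $F(Ax) \le h(p_x)$ and, by \eqref{eq:key}, that $F \ge a_x$ for all $x$.
So $F$ is proper and \eqref{eq:final} holds with $F$ in place of $f$.
Moreover, $F$ is convex, as the infimum over $w$ of a jointly convex function of $(y,w)$.

By Lemma~\ref{lem:vi}, only lower semi-continuity remains.
Let $y_k \to y$ with $F(y_k) \le \alpha \in \R$, and choose $w_k \in \mathcal{N}(T^*)$ such that
\[
h(Ty_k + w_k) = g(Ty_k + w_k) + \tfrac12\|w_k\|_\KK^2 \le \alpha + \tfrac1k .
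\]
By \eqref{eq:vi}, $g$ has a continuous affine minorant, so $\|w_k\|_\KK^2 \le C(1 + \|w_k\|_\KK)$ for some constant $C$.
Hence $(w_k)$ is bounded, and a subsequence converges weakly to some $w \in \mathcal{N}(T^*)$.
Being convex and lower semi-continuous, $h$ is weakly lower semi-continuous \cite[Thm.~9.1]{BC}.
Therefore $F(y) \le h(Ty+w) \le \alpha$.

Finally, for bijective $T$ we have $\mathcal{N}(T^*) = \{0\}$, so that $F = g\circ T$.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:main} also gives the more general statements in \cite[Rem.~3.10(iv)]{C18} and \cite[Thm.~3.3]{PPNN}.

i) Let $L \in \mathcal{B}(\HH,\KK)$ with $\|L\| \le 1$.
The symmetric form $\beta(u,v) \coloneqq \langle u,v\rangle_\KK - \langle L^*u,L^*v\rangle_\HH$ is positive semidefinite,
so $2\beta(p,z) \le \beta(p,p) + \beta(z,z)$. Further,
\[
\langle Lx - p, z-p\rangle_\KK = \langle x - L^*p, L^*z - L^*p\rangle_\HH + \beta(p,p) - \beta(p,z).
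\]
Hence both steps apply with $L$, $L^*$, $\HH$, $\beta$ in place of $T$, $T^\dagger$, $\HT$, $\langle Q\cdot,Q\cdot\rangle_\KK$.
They show that $L^* \prox_g L$ is a proximity operator on $\HH$.

ii) Let $T \ne 0$ have closed range but possibly a kernel, and let $b \in \KK$.
Equip $\HH$ with the inner product $\langle Tx,Ty\rangle_\KK + \|T\|^2 \langle Px,Py\rangle_\HH$,
where $P$ is the orthogonal projection onto $\mathcal{N}(T)$.
This is a positive multiple of the inner product in \cite{PPNN}, so it has the same class of proximity operators.
With respect to it, $T$ has norm at most one, and its adjoint is $T^\dagger$ because $PT^\dagger = 0$.
Since $\prox_g(\cdot + b) = \prox_{g - \langle b,\cdot\rangle_\KK}$,
part i) shows that $T^\dagger \prox_g(T\cdot + b)$ is a proximity operator.
\end{remark}

\subsection{Frame Soft Shrinkage}

Let $(x_k)_{k \in \N}$ be a frame of $\HH$.
This means that the analysis operator $Tx \coloneqq (\langle x,x_k\rangle_\HH)_{k\in\N}$ maps $\HH$ into $\ell_2$
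and that $\|T\cdot\|_{\ell_2}$ is equivalent to $\|\cdot\|_\HH$.
In particular, $T$ is bounded and injective with closed range.
For $g = \lambda\|\cdot\|_1$, the affine functions $a_x$ depend only on the clipped frame coefficients of $x$.
The resulting formula may be compared with the dual one in \cite[Prop.~3.2(ii)]{CC}.

\begin{corollary} \label{cor:frame}
Let $T\colon \HH \to \ell_2$ be the analysis operator of a frame and $\lambda > 0$.
Then $T^\dagger S_\lambda T = \prox_f$ on $\HT$, where
\[
f(y) = \sup \Bigl\{ \langle u, Ty\rangle_{\ell_2} - \tfrac12\|Qu\|_{\ell_2}^2 \;:\; u = C_\lambda Tx,\ x \in \HH \Bigr\}.
\]
\end{corollary}

\begin{proof}
We compute $a_x$ for $g = \lambda\|\cdot\|_1$.
The vector $u \coloneqq C_\lambda Tx = Tx - p_x$ satisfies $T^\dagger u = x - Ax$ and $Qu = -Qp_x$.
By \eqref{eq:soft} and \eqref{eq:split},
\[
g(p_x) = \langle u,p_x\rangle_{\ell_2} = \langle x - Ax, Ax\rangle_\HT - \|Qu\|_{\ell_2}^2 .
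\]
Inserting this into \eqref{eq:key} gives
$a_x(y) = \langle x-Ax,y\rangle_\HT - \frac12\|Qu\|_{\ell_2}^2 = \langle u,Ty\rangle_{\ell_2} - \frac12\|Qu\|_{\ell_2}^2$.
\end{proof}

\begin{example}
We test the formula on the case $T = (1,2)^{\mathrm{T}}$, $\lambda = 1$, which is treated in \cite{GP,HNPSSG}.
Here $\|Qu\|^2 = \frac15(2u_1 - u_2)^2$.
Since $a_{-x}(y) = a_x(-y)$, the function $f$ is even, and for $y \ge 0$ only $x \ge 0$ matters.
For $0 \le x \le \frac12$ we have $a_x(y) = 5xy \le a_{1/2}(y)$, and for $x \ge 1$ we have $a_x = a_1$.
In between, $u = (x,1)^{\mathrm{T}}$. Thus
\[
f(y) = \max_{1/2 \le x \le 1} \Bigl\{ (x+2)|y| - \tfrac1{10}(2x-1)^2 \Bigr\}
= \begin{cases}
\frac52|y| + \frac58 y^2 & \text{for } |y| \le \frac25,\\[0.5ex]
3|y| - \frac1{10} & \text{for } |y| > \frac25,
\end{cases}
\]
with the maximum attained at $x = \min\{1, \frac12 + \frac54|y|\}$.
This agrees with the function obtained in \cite{HNPSSG} from the infimal convolution.
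\end{example}

\end{document}
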